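# The Worst-Case Surplus Gain of FLUE

Claude

*Autonomous unpublished manuscript*

## Abstract

FLUE is a federated learning algorithm that couples a row stochastic decoding matrix to a column stochastic surplus matrix through a gain $\epsilon$. Its fundamental theorem admits only gains that are superexponentially small in the number of nodes, as does the Cai–Ishii bound for surplus consensus. This paper determines how large the gain can be for matrices of order $m$. If their diagonal entries are at least $a$, the worst-case threshold is $\Theta(a^2/m^2)$, however small the spectral gaps are. If only a spectral gap $g$ is known, the threshold is $g^2/m^2$ up to a factor $O(\log^2 m)$. For classical surplus consensus with diagonal entries at least $1/2$, it is $\Theta(g/m^2)$. The proofs rest on new Euclidean estimates for the resolvent of a stochastic matrix.

**Keywords:** Federated Learning, Surplus Consensus, Gradient Coding, Stochastic Matrices

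## 1 Introduction

Surplus variables let nodes record and redistribute changes in their estimates. Cai and Ishii [3] used them for averaging on directed graphs. Atallah's FLUE algorithm [1] combines them with coded gradients in order to mask the exchanged models. In both methods the surplus is fed back with a gain $\epsilon$, and too large a gain destroys convergence.

For $n$ nodes and absolute spectral gap $g$, the ranges in [1, Theorem 1] and [3, Proposition 1] are, respectively,

$$
\epsilon<\frac{g^n}{(20+12n)^n(1+n)}
\qquad\text{and}\qquad
\epsilon<\frac{g^n}{(20+8n)^n}. \tag{1}
$$

Both come from eigenvalue perturbation bounds for arbitrary matrices. Better ranges are known for special topologies [3], and Kawamura, Cai and Ye [4] give a tight bound in continuous time on balanced digraphs.

The Cai–Ishii iteration is also the AB/Push–Pull method [5, 6] applied to quadratics with identity Hessian. The recent analysis of that method in [7] treats general objectives, with step sizes expressed through Perron vectors and sums of norms of matrix powers. Such sums can be controlled by Jerison's mixing bound [8], so some polynomial range is accessible by known methods. Our purpose is to find the correct order. To our knowledge, neither matching bounds for general stochastic pairs nor a gap-independent range for FLUE has been published.

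### 1.1 Key Contributions

- We replace the first range in (1) by $\epsilon<cg^2/(n^4\log^2 n)$, with no additional hypothesis. In particular, the range in (1) is not necessary, contrary to [1, Theorem 1(c)].
- For matrices with positive diagonals, we give an explicit range that needs no spectral information and is optimal up to an absolute constant.
- We obtain corresponding results for the Cai–Ishii iteration.
- We compute the limit of the FLUE updating matrix, correcting the formula in [1], and deduce convergence of the optimization algorithm on the enlarged range.

Sections 2 and 3 give the setting and the algorithm. Section 4 states the gain theorems, Section 5 gives the optimization rate, and Section 6 concludes. The proofs are in Appendices A–C, and the resolvent lemmas they use are in Appendix D.

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The norms $\|\cdot\|_\infty$ and $\|\cdot\|_{2,\infty}$ are the largest $\ell^1$ and $\ell^2$ norms of a row. The letters $c,C$ denote positive absolute constants that may change between occurrences.

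## 2 Problem Setup

**Assumption 1.** The matrices $A$ and $D$ have order $m\ge3$, with $A$ row stochastic and $D$ column stochastic. Neither has an eigenvalue of modulus one other than $1$. This eigenvalue is simple for $A$ and has multiplicity $q\le2$ for $D$.

These are the spectral properties of the matrices $\hat{\mathbf A},\hat{\mathbf D}$ in [1, Proposition 1], where $m=2n^2$ and $q=2$. In [3], $m=n$ and $q=1$. Under Assumption 1, the limits

$$
\Pi_A=\lim_k A^k=\mathbf 1\pi^T,\qquad \Pi_D=\lim_kD^k
$$

exist, and $\pi$ is a probability vector. Put $\Lambda=1+\ln m$. For a stochastic matrix $W$, define

$$
a(W)=\min_iW_{ii},\qquad
g(W)=1-\max_{\lambda\in\sigma(W)\setminus\{1\}}|\lambda|,\qquad
\kappa(W)=\max\Big\{a(W),\frac{g(W)}{\Lambda}\Big\}.
$$

## 3 Main Algorithm

We use the stacked form of FLUE analyzed in [1, Appendix B]. The rows of $x,y\in\mathbb R^{m\times N}$ are the estimates and the surpluses, and $\Phi(x)$ collects the signed coded gradients. One cycle is

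$$
\binom{x(k+1)}{y(k+1)}
=Q_{\epsilon,T}\binom{x(k)}{y(k)}
-\alpha_k\binom{\Phi(x(k))}{-\Phi(x(k))},
\qquad
Q_{\epsilon,T}=\begin{pmatrix}A&\epsilon T\\ I-A&D-\epsilon T\end{pmatrix}. \tag{2}
$$

The proof of the fundamental theorem in [1] is given for $T=I-D$. The variant $T=I$, also considered there, has the Cai–Ishii updating matrix.

## 4 Convergence Analysis

### 4.1 Main Fundamental Theorem

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let Assumption 1 hold, let $T=I-D$, and suppose that*

$$
0\le\epsilon<\frac1{m^2}\max\Big\{\frac{a(A)a(D)}{756},\ c\,\kappa(A)\kappa(D)\Big\}. \tag{3}
$$

*(a) There are a matrix $P$ and numbers $\Gamma>0$, $0<\gamma<1$ such that $\|Q_{\epsilon,T}^k-P\|_2\le\Gamma\gamma^k$ for all $k\ge0$.*

*(b) Put $\chi^T=\pi^T(I-\Pi_D)$ and $\delta=1+\epsilon\chi^T\mathbf1$. Then $\delta>0$, and for $x,y\in\mathbb R^m$,*

$$
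P\binom xy=\binom{\xi\mathbf1}{\Pi_D(x+y-\xi\mathbf1)},
\qquad
\xi=\frac{\pi^Tx+\epsilon\chi^T(x+y)}{\delta}. \tag{4}
$$

**Remark 1.** The upper right block of $P$ is $\epsilon\mathbf1\chi^T/\delta$. It is stated to be zero in [1], but for $\epsilon>0$ this holds only when $\chi=0$. The correction does not harm optimization, because the gradient term in (2) leaves $x+y$ unchanged.

### 4.2 The Variant $T=I$

**Theorem 2.** *Let Assumption 1 hold, and suppose $\pi^T\Pi_D\mathbf1>0$, which is automatic if $A$ or $D$ is irreducible. Put $a=\min\{a(A),a(D)\}$ and $g=\min\{g(A),g(D)\}$. For a suitable absolute constant $c>0$, the powers of $Q_{\epsilon,I}$ converge geometrically whenever*

$$
0<\epsilon<\frac{c}{m^2}\max\Big\{ag,\frac{g^2}{\Lambda^2}\Big\}. \tag{5}
$$

*If $q=1$, the limit maps $(x,y)$ to $\big(m^{-1}\mathbf1\mathbf1^T(x+y),\,0\big)$.*

### 4.3 Sharpness

**Theorem 3.** *There is an absolute constant $m_0$ such that, for every $m\ge m_0$, each of the following occurs for some pair satisfying Assumption 1 with $q=1$ and $\pi^T\Pi_D\mathbf1>0$. Here $\rho$ denotes the spectral radius.*

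*(a) Given $0<a<1$: all diagonal entries are at least $a$, and $\rho(Q_{\epsilon,I-D})>1$ at $\epsilon=100a^2/m^2$.*

*(b) Given $0<g\le1$: both gaps equal $g$, and $\rho(Q_{\epsilon,T})>1$ for $T\in\{I-D,I\}$ and all $\epsilon\ge7g^2/m^2$.*

*(c) Given $0<g\le1/2$: both gaps equal $g$, all diagonal entries are at least $1/2$, and $\rho(Q_{\epsilon,I})>1$ for some $0<\epsilon\le5g/m^2$.*

Define the worst-case threshold of a class as the largest $\epsilon^*$ such that the powers converge for every pair in the class and every $0<\epsilon<\epsilon^*$. Within the hypotheses above, the theorems give the following bounds.

| Class | $T$ | Lower bound on $\epsilon^*$ | Upper bound on $\epsilon^*$ |
|---|---|---|---|
| diagonals $\ge a$ | $I-D$ | $a^2/(756m^2)$ | $100a^2/m^2$ |
| gaps $\ge g$ | $I-D$ or $I$ | $cg^2/(m^2\Lambda^2)$ | $7g^2/m^2$ |
| diagonals $\ge\frac12$, gaps $\ge g$, with $g\le\frac12$ | $I$ | $cg/m^2$ | $5g/m^2$ |

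## 5 Convergence Rate

**Assumption 2.** The function $f:\mathbb R^N\to\mathbb R$ is convex and differentiable, and attains its minimum $f^*$. The map $\Phi$ is bounded and Lipschitz. For some positive vector $\omega\in\mathbb R^m$,

$$
A\Phi(\mathbf1\xi^T)=\omega\nabla f(\xi)^T\qquad(\xi\in\mathbb R^N).
$$

The last identity is the decoding property of FLUE. The local functions need not be convex. Lipschitz continuity is assumed in [2] but not in [1]. We use it in place of the step in [1] that takes consensus to be exact after finitely many iterations.

**Corollary 1.** *Let Assumptions 1 and 2 and condition (3) hold. Run (2) with $T=I-D$ and $\alpha_k>0$.*

*(a) If $\sum_{k<K}\alpha_k^2\le S$, then every row $x_i$ satisfies*

$$
\min_{k<K}f(x_i(k))-f^*\le \frac{C_S}{\sum_{k<K}\alpha_k},
$$

*where $C_S$ depends only on $S$, the problem, $Q_{\epsilon,T}$ and the initial point. In particular, $\alpha_k=K^{-1/2}$ gives the rate $O(K^{-1/2})$.*

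*(b) If $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$, all rows of $x(k)$ converge to the same minimizer.*

## 6 Conclusion

For matrices with diagonal entries at least $a$, the worst-case gain of the FLUE updating matrix has order exactly $a^2/m^2$. Slow mixing alone therefore does not force a small gain. When only the spectral gap is prescribed, our bounds still differ by a factor of order $\log^2m$.

Sharpness here refers to the class in Assumption 1, and the particular block pattern of FLUE may allow larger gains. We have not treated time-varying matrices or the alternative $T=I-D^{-1}$ mentioned in [1].

## References

1. E. Atallah. FLUE: Federated Learning with Un-Encrypted model weights. arXiv:2407.18750, 2024.
2. E. Atallah, N. Rahnavard and Q. Sun. CoDGraD: A code-based distributed gradient descent scheme for decentralized convex optimization. arXiv:2204.06344.
3. K. Cai and H. Ishii. Average consensus on general strongly connected digraphs. *Automatica* 48, 2012. arXiv:1203.2563.
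4. S. Kawamura, K. Cai and M. Ye. Further study on parameter bound of surplus-based averaging algorithm. *Proc. MTNS*, 2018.
5. R. Xin and U. A. Khan. A linear algorithm for optimization over directed graphs with geometric convergence. *IEEE Control Systems Letters* 2, 2018.
6. S. Pu, W. Shi, J. Xu and A. Nedić. Push–pull gradient methods for distributed optimization in networks. *IEEE Trans. Automatic Control* 66, 2021.
7. L. Liang, G. Luo and K. Yuan. On the linear speedup of the Push-Pull method for decentralized optimization over digraphs. arXiv:2506.18075.
8. D. Jerison. General mixing time bounds for finite Markov chains via the absolute spectral gap. arXiv:1310.8021.
9. G. Zames. On the input-output stability of time-varying nonlinear feedback systems, Part I. *IEEE Trans. Automatic Control* 11, 1966.
10. N. Dmitriev and E. Dynkin. On characteristic roots of stochastic matrices. *Izv. Akad. Nauk SSSR Ser. Mat.* 10, 1946.
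11. J. J. Hunter. Mixing times with applications to perturbed Markov chains. *Linear Algebra Appl.* 417, 2006.
12. G. F. Lawler and V. Limic. *Random Walk: A Modern Introduction*. Cambridge University Press, 2010.

## Appendix A: Main Fundamental Theorem

For a stochastic matrix $W$ whose powers converge to $\Pi_W$, write

$$
G_W(z)=(z-W)^{-1}=\frac{\Pi_W}{z-1}+Z_W(z),\qquad R_W(z)=(z-1)G_W(z).
$$

Both $Z_W$ and $R_W$ are analytic away from $\sigma(W)\setminus\{1\}$, including at infinity. We combine the classical small-gain principle [9] with the following estimates, which are proved in Appendix D.

**Proposition 1.** *Let $W\in\{A,D^T\}$, $0\le a\le a(W)$, $0<g\le g(W)$ and $M=m/g$.*

*(a) For $|z|\ge1$, we have $\|R_W(z)\|_F\le\min\{27m/a,\ Cm\Lambda/g\}$.*

*(b) Suppose that $|z-1|=1/(4M)$, or that $|z|=1$ and $|z-1|\ge1/(4M)$. Then*

$$
|z-1|\,\|G_W(z)\|_F^2\le\frac{Cm^2}{\max\{ag,g^2/\Lambda^2\}}.
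$$

*(c) For $|z-1|\le1/(4M)$, we have $\|Z_W(z)\|_\infty\le4M$ and $\|R_W(z)\|_\infty\le2$.*

**Lemma 1.** *For any complex square matrices $A,D,T$ of equal order,*

$$
\det(z-Q_{\epsilon,T})=\det\big((z-A)(z-D)+\epsilon(z-1)T\big).
$$

**Proof.** Adding the first block row of $z-Q_{\epsilon,T}$ to the second gives

$$
\begin{pmatrix}z-A&-\epsilon T\\(z-1)I&z-D\end{pmatrix}. \tag{6}
$$

The two lower blocks commute, so the block determinant formula applies. ∎

### Proof of Theorem 1

Since $(I-D)G_D=I-R_D$, Lemma 1 gives

$$
\det(z-Q_{\epsilon,T})=\det(z-A)\det(z-D)\det\big(I+\epsilon R_A(z)(I-R_D(z))\big).
$$

Proposition 1(a) also applies to $D$, because transposition preserves the Frobenius norm. For $|z|\ge1$ it yields

$$
\|R_A(I-R_D)\|_2\le\|R_A\|_F\,(1+\|R_D\|_F)
\le\min\Big\{\frac{27\cdot28\,m^2}{a(A)a(D)},\ \frac{Cm^2}{\kappa(A)\kappa(D)}\Big\}.
$$

Under (3), the last determinant therefore has no zero in $|z|\ge1$. Hence $1$ has algebraic multiplicity $1+q$, and all other eigenvalues lie in the open unit disc. The vectors $(\xi\mathbf1,y)$ with $Dy=y$ are fixed and form a space of dimension $1+q$. So the eigenvalue $1$ is semisimple, and (a) follows from the Jordan form.

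At $z=1$, the last determinant equals $1+\epsilon\chi^T\mathbf1=\delta$. It equals $1$ at $\epsilon=0$ and does not vanish in the range (3), so $\delta>0$.

One application of $Q_{\epsilon,T}$ changes $x+y$ by $-(I-D)y$ and changes $\pi^Tx$ by $\epsilon\pi^T(I-D)y$. It therefore preserves both $\Pi_D(x+y)$ and $\pi^Tx+\epsilon\chi^T(x+y)$. The limit has the form $(\xi\mathbf1,y_\infty)$ with $\Pi_Dy_\infty=y_\infty$. Evaluating the two invariants there gives (4). ∎

### Proof of Theorem 2

Put $M=m/g$ and $E(z)=(z-1)G_A(z)G_D(z)$. By Lemma 1,

$$
\det(z-Q_{\epsilon,I})=\det(z-A)\det(z-D)\det(I+\epsilon E(z)).
$$

The function $E$ is analytic on $\{|z|\ge1,\ |z-1|\ge1/(4M)\}$ and at infinity. If $c$ is small, Proposition 1(b) and (5) give $\|\epsilon E\|_2<1$ on the boundary of this region. By the maximum principle the same holds throughout it, so the region contains no eigenvalue.

Now let $|z-1|\le1/(4M)$. Taking $c\le1/32$, we have $\epsilon mM\le1/32$. Proposition 1(c) gives $\|R_D\|_\infty\le2m$, and hence $\|\epsilon Z_AR_D\|_\infty\le1/4$. Every entry of

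$$
v(z)=(I+\epsilon Z_AR_D)^{-1}\mathbf1
$$

is therefore within $1/3$ of $1$. Put $\phi=\pi^TR_Dv$. Since $E=Z_AR_D+\mathbf1\pi^TR_D/(z-1)$, the rank-one determinant formula gives

$$
\det(I+\epsilon E)=\det(I+\epsilon Z_AR_D)\,\frac{z-1+\epsilon\phi(z)}{z-1}.
$$

Here $|\epsilon\phi|\le8\epsilon m/3<1/(4M)$. By Rouché's theorem, $z-1+\epsilon\phi(z)$ has exactly one zero in the disc. This function is real on the real axis and negative at $1-1/(4M)$. It is positive at $1$, because $\phi(1)\ge\frac23\pi^T\Pi_D\mathbf1>0$. Its zero therefore lies in $(0,1)$.

Thus $1$ has algebraic multiplicity $q$, and all other eigenvalues lie in the open unit disc. By (6), the fixed vectors are the solutions of $Dy=y$ and $(I-A)x=\epsilon y$. The second equation is solvable exactly when $\pi^Ty=0$, and it then determines $x$ up to a multiple of $\mathbf1$. Since $\pi^T\Pi_D\ne0$, the fixed space has dimension $(q-1)+1=q$. Geometric convergence follows.

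If $q=1$, the fixed space is spanned by $(\mathbf1,0)$, and the invariant $\mathbf1^T(x+y)$ identifies the limit. ∎

## Appendix B: Sharpness

### Proof of Theorem 3(a)

Let $k=2\lfloor m/6\rfloor$, let $S$ be the cyclic shift of order $k$, and put $S'=S^{1+k/2}$. Define

$$
A_0=\begin{pmatrix}S&0&0\\S&0&0\\S&0&0\end{pmatrix},\qquad
D_0=\begin{pmatrix}S&S'&S'\\0&0&0\\0&0&0\end{pmatrix}.
$$

Take $A=aI+(1-a)A_0$ and $D=aI+(1-a)D_0$. Then $Q_{\epsilon,I-D}=aI+(1-a)Q_0$, where $Q_0$ is the corresponding matrix for $(A_0,D_0)$ with the same $\epsilon=100a^2/m^2$.

Put $\vartheta=2\pi/k$ and $\zeta=e^{i\vartheta}$. Choose $v\ne0$ with $Sv=\zeta v$, so that $S'v=-\zeta v$. The span of $(v,v,v)$ and $(v,0,0)$ is invariant under $A_0$ and $D_0$. In this basis they act as

$$
\zeta\begin{pmatrix}1&1\\0&0\end{pmatrix}
\qquad\text{and}\qquad
\zeta\begin{pmatrix}0&0\\-1&1\end{pmatrix}.
$$

Write $d=s-\zeta$ and $\eta=\epsilon(s-1)$. By Lemma 1, $s$ is an eigenvalue of $Q_0$ whenever the determinant

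$$
\det\begin{pmatrix}sd-\zeta^2+\eta&-\zeta d\\ \zeta(s+\eta)&sd+\eta(1-\zeta)\end{pmatrix}
=s^2d^2+\eta d\big(s(2-\zeta)+\zeta^2\big)+\eta(\zeta-1)(\zeta^2-\eta)
$$

vanishes. Substitute $d=\sqrt\epsilon(\zeta-1)t$, so that $\eta=\epsilon(\zeta-1)(1+\sqrt\epsilon\,t)$. After division by $\epsilon(\zeta-1)^2$, the determinant becomes

$$
s^2t^2+(1+\sqrt\epsilon\,t)\Big[\sqrt\epsilon\,t\big(s(2-\zeta)+\zeta^2\big)+\zeta^2-\eta\Big].
$$

As $m\to\infty$, this tends to $t^2+1$, locally uniformly in $t$ and uniformly in $a$. By Rouché's theorem it has a root $t=-i+o(1)$, for which $d=\sqrt\epsilon\,\vartheta(1+o(1))$.

The resulting eigenvalue of $Q_{\epsilon,I-D}$ is $z=\lambda+(1-a)d$, where $\lambda=a+(1-a)\zeta$. We have $\lambda=1+o(1)$ and $|\lambda|^2\ge1-a(1-a)\vartheta^2$. For large $m$, therefore,

$$
|z|^2-1\ge(1-a)\vartheta\big[2\sqrt\epsilon(1+o(1))-a\vartheta\big]
=\frac{a(1-a)\vartheta}{m}\big(20-6\pi+o(1)\big)>0.
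$$

Finally, extend $A_0,D_0$ to order $m$ by identity blocks, and mix each with a small multiple of $\mathbf1\mathbf1^T/m$. The resulting $A,D$ are entrywise positive and have diagonals at least $a$. By continuity, the spectral radius remains above one. ∎

### Proof of Theorem 3(b)

Let $k=\lfloor(m-1)/2\rfloor$ and $B=(1-g)I+gJ$, where $J$ is the nilpotent lower shift of order $k$. On the first $2k$ states, let $A$ have the principal block

$$
\begin{pmatrix}0&B\\B&0\end{pmatrix}.
$$

In every row, assign all remaining probability to state $m$. Put $D=A^T$. The eigenvalue $1$ is simple, and the other eigenvalues are $\pm(1-g)$ and possibly $0$. Also $\pi=e_m$ and $\Pi_D=e_m\mathbf1^T$.

The vectors $(v,-v,0)$ form a subspace invariant under $A$ and $D$, on which they act as $-B$ and $-B^T$. There $T$ acts as $T'=I$ or $T'=I+B^T$. By Lemma 1, for $s\ge1$ the number $-s$ is an eigenvalue of $Q_{\epsilon,T}$ whenever $1$ is an eigenvalue of the nonnegative matrix

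$$
Y(s)=\epsilon(s+1)(s-B)^{-1}T'(s-B^T)^{-1}.
$$

The matrix $K=(I-B)^{-1}$ is lower triangular, with entries $1/g$ on and below the diagonal. Since $Y(1)\ge2\epsilon KK^T$ entrywise,

$$
\rho(Y(1))\ge2\epsilon\,\frac{\|K\mathbf1\|_2^2}{k}\ge\frac{2\epsilon k^2}{3g^2}>1
$$

for $\epsilon\ge7g^2/m^2$ and large $m$. As $s\to\infty$, we have $\rho(Y(s))\to0$. So $\rho(Y(s))=1$ for some $s>1$, and by Perron–Frobenius $1$ is then an eigenvalue of $Y(s)$. ∎

### Proof of Theorem 3(c)

Let $(A_0x)_1=x_1$ and $(A_0x)_i=x_{i-1}$ for $i\ge2$, and let $D_0=e_1\mathbf1^T$. Take $A=(1-g)I+gA_0$ and $D=(1-g)I+gD_0$. These matrices have the required gaps and diagonals, with $\pi=e_1$ and $\Pi_D=e_1\mathbf1^T$.

For $\epsilon=g\eta$, we have $Q_{\epsilon,I}=(1-g)I+gQ_0$, where $Q_0$ corresponds to $(A_0,D_0)$ with gain $\eta$. It suffices to find an eigenvalue of $Q_0$ with real part above one.

Put $\nu=z+\eta(z-1)/z$ and

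$$
x_i=\nu^{1-i},\qquad y_1=\frac{z-1}{\eta},\qquad y_i=-\frac{z-1}{z}\,x_i\quad(i\ge2).
$$

These satisfy all the equations given by (6), except possibly the first row of the lower block. The rows of that block sum to $(z-1)\mathbf1^T(x+y)$. So $z$ is an eigenvalue if

$$
\mathbf1^T(x+y)=1+\frac{z-1}{\eta}+\frac1z\sum_{i=1}^{m-1}\nu^{-i}=0.
$$

Set $z=1+s/m$ and $\eta=b/m^2$. After division by $m$, this expression tends locally uniformly to $s/b+(1-e^{-s})/s$.

At $b=\pi^2/2$, the function $s^2+b(1-e^{-s})$ has the simple zero $s=i\pi$. Along this zero,

$$
\frac{ds}{db}=\frac{2}{\pi^2/2-2\pi i},
$$

which has positive real part. For some fixed $b\in(\pi^2/2,5)$ there is thus a zero with $\operatorname{Re}s>0$. Hurwitz's theorem gives the required eigenvalue for all large $m$. ∎

## Appendix C: Rate of Convergence

### Proof of Corollary 1

Given Theorem 1, this is the usual inexact-gradient argument. Constants $C'$ may depend on the same data as $C_S$.

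Apply (4) to each column of $(x(k),y(k))$ to obtain $\xi_k\in\mathbb R^N$, and put $e_k=\|x(k)-\mathbf1\xi_k^T\|_F$. Unrolling (2), and using Theorem 1(a) and the boundedness of $\Phi$, gives

$$
e_k\le C'\gamma^k+C'\sum_{t<k}\gamma^{k-1-t}\alpha_t.
$$

Young's inequality yields $\sum_{k<K}e_k^2\le C'$, and hence $\sum_{k<K}\alpha_ke_k\le C'$.

The gradient term does not change $x+y$, so

$$
\xi_{k+1}^T=\xi_k^T-\frac{\alpha_k}{\delta}\,\pi^T\Phi(x(k)).
$$

Since $\pi^TA=\pi^T$, the decoding identity gives $\pi^T\Phi(\mathbf1\xi_k^T)/\delta=\beta\nabla f(\xi_k)^T$, where $\beta=\pi^T\omega/\delta>0$. Fix a minimizer $x^*$ and put $r_k=\|\xi_k-x^*\|_2$. Convexity and Assumption 2 imply

$$
r_{k+1}^2\le r_k^2-2\beta\alpha_k\big(f(\xi_k)-f^*\big)+C'\alpha_ke_kr_k+C'\alpha_k^2. \tag{7}
$$

Summing (7) shows that $r=\max_{k\le K}r_k$ satisfies $r^2\le C'(1+r)$, so $r\le C'$. Summing again gives $\sum_{k<K}\alpha_k(f(\xi_k)-f^*)\le C'$. The decoding identity also shows that $\nabla f$ is bounded, so $f(x_i(k))\le f(\xi_k)+C'e_k$. This proves (a).

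In (b), the error terms in (7) are summable, so $r_k$ converges for every minimizer $x^*$. Also $\liminf_k f(\xi_k)=f^*$, so the bounded sequence $\xi_k$ has a cluster point that minimizes $f$. Choosing it as $x^*$ gives $r_k\to0$. Since $e_k\to0$, every row of $x(k)$ has the same limit. ∎

## Appendix D: Preliminary Lemmas and Theorems

Throughout this appendix $W$ is row stochastic and $L=I-W$. We omit the subscript $W$.

### D-1: Bounds from the Diagonal

Dmitriev and Dynkin [10] located the eigenvalues of stochastic matrices by studying the polygon spanned by the coordinates of an eigenvector. We apply their idea to an inhomogeneous equation. The resulting estimate does not depend on the dimension.

**Lemma 2.** *If $\operatorname{Re}w>0$, then*

$$
\|(w+L)^{-1}\|_{2,\infty}^2\le\frac{3}{|w|\operatorname{Re}w}.
$$

**Proof.** By conjugation and continuity, we may assume $w=|w|e^{i\beta}$ with $0<\beta<\pi/2$. Let $b\in\mathbb C^m$ be a unit vector and put $u=w(w+L)^{-1}b$, so that $Lu=w(b-u)$. We must show that $\max_j|u_j|^2\le3/\cos\beta$.

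Set $u_0=b_0=0$, and consider the support function

$$
h(\theta)=\max_{0\le j\le m}\operatorname{Re}(e^{-i\theta}u_j)\ge0.
$$

The convex hull of $u_0,\dots,u_m$ is not a single point. Choose one index $j$ for each of its vertices. The circle of directions splits into arcs $I_j$, each of length at most $\pi$, such that $j$ attains the maximum on $I_j$.

In the interior of $I_j$, put $p(\theta)=\operatorname{Re}(e^{i(\beta-\theta)}u_j)$. Differentiation gives

$$
p=h\cos\beta-h'\sin\beta,\qquad h=p\cos\beta+p'\sin\beta. \tag{8}
$$

For $\theta\in I_j$ with $j\ge1$, maximality gives

$$
\operatorname{Re}\big(e^{-i\theta}(Lu)_j\big)=\sum_lW_{jl}\operatorname{Re}\big(e^{-i\theta}(u_j-u_l)\big)\ge0.
$$

Since $Lu=w(b-u)$, it follows that $p\le|b_j|$ on $I_j$. This is also true for $j=0$.

Let $\mu=2\cot\beta$ and $p_+=\max\{p,0\}$. In the interior of each arc, (8) gives

$$
\mu h^2-(h^2)'=\frac{2hp}{\sin\beta}\le\frac{2hp_+}{\sin\beta}=\mu p_+^2+(p_+^2)'\le\mu+\psi, \tag{9}
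$$

where $\psi$ is the positive part of $(p_+^2)'$.

On $I_j$, the function $p$ is a sinusoid. The squared positive part of a sinusoid increases only on intervals separated by gaps of length $3\pi/2$, and $I_j$ meets at most one such interval. Hence $\int_{I_j}\psi\le|b_j|^2$. The integral of $\psi$ over a full period is therefore at most $1$.

The function $h$ is Lipschitz and periodic. Multiplying (9) by $e^{-\mu(\theta-\theta_0)}$ and integrating over $[\theta_0,\infty)$, we obtain

$$
h(\theta_0)^2\le1+\frac1{1-e^{-2\pi\mu}}\le2+\frac{\tan\beta}{4\pi}\le\frac3{\cos\beta}.
$$

Finally, $\max_\theta h(\theta)=\max_j|u_j|$. ∎

**Lemma 3.** *Let $a(W)\ge a>0$, $|z|=1$ and $z\ne1$. Then*

$$
|z-1|\,\|G(z)\|_{2,\infty}^2\le\frac{27}{a}\|G(z)\|_\infty,
\qquad
\|R(z)\|_F\le\frac{27m}{a}.
$$

**Proof.** Put $w=z-1$. We have $\|W-aI\|_\infty=1-a$ and $|z-a|^2=(1-a)^2+a|w|^2$. A Neumann series therefore gives

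$$
\|G\|_\infty\le\frac1{|z-a|-(1-a)}\le\frac2{a|w|^2}.
$$

Set $\eta=2/(a\|G\|_\infty)$, so that $\eta\ge|w|^2=-2\operatorname{Re}w$. Then $\operatorname{Re}(w+\eta)\ge\eta/2$ and $|w+\eta|\ge|w|$. The identity $G=(I+\eta G)(w+\eta+L)^{-1}$ and Lemma 2 yield

$$
\|G\|_{2,\infty}^2\le\Big(1+\frac2a\Big)^2\frac6{|w|\eta}\le\frac{27\|G\|_\infty}{a|w|}.
$$

For the second claim, use $\|G\|_\infty\le\sqrt m\,\|G\|_{2,\infty}$ and $\|G\|_F\le\sqrt m\,\|G\|_{2,\infty}$. ∎

### D-2: Bounds from the Spectral Gap

Now let $W,g,M$ be as in Proposition 1, and put $H(s)=(I-sW)^{-1}$. Let $F_{ij}$ be the generating function of the first positive time at which the chain started at $i$ visits $j$. For $|s|<1$, the first-passage identities are

$$
H_{jj}=\frac1{1-F_{jj}},\qquad H_{ij}=F_{ij}H_{jj}\quad(i\ne j),\qquad |F_{ij}|\le1. \tag{10}
$$

Since $F_{jj}$ is convex on $[0,1]$ and $F_{jj}(1)\le1$,

$$
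(1-s)F_{jj}'(s)\le1-F_{jj}(s)\qquad(0\le s<1). \tag{11}
$$

The next lemma is a form of the known bound by Kemeny's constant; compare [11].

**Lemma 4.** *For $|z-1|\le1/(4M)$, we have $\|Z(z)\|_\infty\le4M$ and $\|R(z)\|_\infty\le2$.*

**Proof.** We have $Z(1)=\lim_{s\uparrow1}\big(H(s)-\Pi/(1-s)\big)$. By (11), $(1-s)H_{jj}(s)$ is nonincreasing, and its limit is $\Pi_{jj}$. Hence $Z_{jj}(1)\ge0$.

For $i\ne j$, (10) gives $H_{ij}(s)\le F_{ij}(1)H_{jj}(s)$ and $\Pi_{ij}=F_{ij}(1)\Pi_{jj}$. Thus $Z_{ij}(1)\le Z_{jj}(1)$. The rows of $Z(1)$ sum to zero, so

$$
\|Z(1)\|_\infty\le2\operatorname{tr}Z(1)=2\sum_{\lambda\ne1}\frac1{1-\lambda}\le2M,
$$

where eigenvalues are counted with multiplicity. The claims now follow from $Z(z)=Z(1)\big(I+(z-1)Z(1)\big)^{-1}$ and $R(z)=\Pi+(z-1)Z(z)$. ∎

The final lemma uses the standard loop expansion of $\log H_{jj}$; see [12, Chapter 9]. The spectral gap limits the total weight of long loops. Oscillation then allows only about half of that weight to contribute, which saves a square root.

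**Lemma 5.** *If $|z|=1$ and $|z-1|\ge1/(4M)$, then*

$$
\|G(z)\|_\infty\le CM,\qquad |z-1|\,\|G(z)\|_{2,\infty}^2\le\frac{CM\Lambda^2}{g}.
$$

**Proof.** Put $\zeta=1/z=e^{i\theta}$, $r=1-1/M$ and $v_j=|H_{jj}(r\zeta)|$.

*Step 1: reduction to the numbers $v_j$.* By Cramer's rule,

$$
H_{jj}(s)=\frac{\prod_\nu(1-s\nu)}{\prod_\lambda(1-s\lambda)}.
$$

Here $\lambda$ runs over the eigenvalues of $W$, and $\nu$ over those of $W$ with row and column $j$ deleted. In particular $|\nu|\le1$. For $|u|\le1$,

$$
|1-ru|^2-r|1-u|^2=(1-r)(1-r|u|^2)\ge0.
$$

Passing from $s=r\zeta$ to $s=\zeta$ therefore multiplies the modulus of the numerator by at most $r^{-(m-1)/2}\le\sqrt e$.

In the denominator, the ratio $|1-r\zeta\lambda|/|1-\zeta\lambda|$ is at most $1+1/m$ for $\lambda\ne1$. It is at most $5$ for $\lambda=1$, which occurs at most twice. Together with (10), this gives

$$
|G_{ij}(z)|\le|H_{jj}(\zeta)|\le Cv_j.
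$$

Moreover,

$$
\sum_jv_j\le\operatorname{tr}H(r)\le 2M+\frac mg=3M. \tag{12}
$$

This proves the first claim.

*Step 2: long loops.* Fix $j$, and write $\log H_{jj}(s)=\sum_{t\ge1}\ell_ts^t$. By (10), every $\ell_t$ is nonnegative.

Let $V$ be the principal submatrix of $W$ on the communicating class of $j$, and let $V'$ be $V$ with $j$ deleted. Then $H_{jj}(s)=\det(I-sV')/\det(I-sV)$. The eigenvalues of $V$ are among those of $W$, and by Perron–Frobenius $1$ occurs among them at most once. Hence

$$
t\ell_t=\operatorname{tr}V^t-\operatorname{tr}(V')^t\le1+m(1-g)^t.
$$

Put $\tau=\lceil\max\{\Lambda/g,\ 1/|z-1|\}\rceil$, and let $k$ be any integer with $\tau\le k\le M$. Since $(1+\cos t\theta)/2$ is nonnegative and at least $\cos t\theta$,

$$
\sum_{t>k}\ell_tr^t\cos t\theta
\le\frac12\sum_{t>k}\frac{r^t}{t}
+\frac12\sum_{t>k}\frac{r^t\cos t\theta}{t}
+\sum_{t>k}\frac{m(1-g)^t}{t}.
$$

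The first sum is at most $\ln(M/k)+1$, because $r^t\le e^{-t/M}$. The second is at most $2/(k|z-1|)\le2$, by Abel summation. The third is at most $me^{-gk}/(gk)\le1$. Therefore

$$
\ln v_j\le\sum_{t\le k}\ell_t+\frac12\ln\frac Mk+3. \tag{13}
$$

*Step 3: short loops.* Put $s=k/(k+1)$. For $t\le k$, we have $1-s^t\le e(1-s)ts^{t-1}$. By (11),

$$
\sum_{t\le k}\ell_t\le\ln H_{jj}(s)+e(1-s)\frac{F_{jj}'(s)}{1-F_{jj}(s)}\le\ln H_{jj}(s)+e.
$$

Let $U_j(k)=\sum_{t=0}^k(W^t)_{jj}$. By the Markov property at the first visit, the expected number of visits to $j$ during any $k+1$ consecutive times is at most $U_j(k)$. Thus

$$
H_{jj}(s)\le \frac{U_j(k)}{1-s^{k+1}}\le2U_j(k).
$$

With (13), this gives

$$
v_j^2\le C\,U_j(k)^2\,\frac Mk\qquad(\tau\le k\le M). \tag{14}
$$

*Step 4: summation over states.* Relabel the states so that $v_1\ge\dots\ge v_m$. We claim that $v_p^2\le CM\tau/p$ for every $p$.

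If $p\tau>M$, then (12) gives $v_p^2\le9M^2/p^2\le9M\tau/p$.

Otherwise, take $k=p\tau$. For $t>\tau$ we have $\operatorname{tr}W^t\le2+me^{-gt}\le3$, so

$$
\sum_j\big(U_j(k)-U_j(\tau)\big)\le3p\tau.
$$

Some $j\le p$ therefore satisfies $U_j(k)\le U_j(\tau)+3\tau\le5\tau$. Applying (14) to this $j$ gives $v_p^2\le v_j^2\le CM\tau/p$, as claimed.

Summing over $p$ yields $\|G(z)\|_{2,\infty}^2\le CM\tau\Lambda$. Since $|z-1|\tau\le4\Lambda/g$, the second claim follows. ∎

### D-3: Proof of Proposition 1

Part (c) is Lemma 4.

For (b), use $\|G\|_F^2\le m\|G\|_{2,\infty}^2$. On the stated arc of the unit circle, Lemma 5 gives the bound $Cm^2\Lambda^2/g^2$. If $a>0$, Lemma 3 and the first claim of Lemma 5 also give the bound $Cm^2/(ag)$. On the circle $|z-1|=1/(4M)$, Lemma 4 gives $\|G\|_\infty\le8M$, and hence $|z-1|\|G\|_F^2\le16m^2/g$. This suffices because $\max\{ag,g^2/\Lambda^2\}\le g$.

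For (a), the maximum principle reduces the claim to $|z|=1$. The bound $27m/a$ is Lemma 3, extended to $z=1$ by continuity. The bound $Cm\Lambda/g$ follows from Lemma 4 when $|z-1|\le1/(4M)$. On the rest of the circle it follows from Lemma 5 and $|z-1|\le2$. ∎
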